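# COMMON MULTIPLIERS IN SECOND-ORDER CONDITIONS FOR ℓ–STABLE VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

The multiplier in the second-order necessary condition of Dvorská and Pastor depends on the direction. We ask how large a subspace of critical directions can share one multiplier, the second-order inequality being required for at least one element of the Hadamard derivative in each direction. We consider finitely many objectives and inequality constraints at a point of quadratic growth. Let $\kappa$ be the ratio of the ℓ–stability constant, taken in the maximum norm, to the growth constant.

For two functions on a Hilbert space and $\kappa\le\sqrt2$, one multiplier works on a subspace of codimension at most one in the kernel of the derivative. For every $\kappa>\sqrt2$ there is such a problem on $\ell_2$ in which no infinite-dimensional subspace has a common multiplier. Infinite-dimensional subspaces with a common multiplier exist for all problems on all closed infinite-dimensional subspaces of a Banach space exactly when that space is $c_0$–saturated. In an $n$-dimensional Euclidean kernel, for large $\kappa$ and for $n$ large in terms of $\kappa$ and the number of functions, the guaranteed dimension has exact order $n/\kappa^2$ for ℓ–stable data and $n/\kappa$ for $C^{1,1}$ data.

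*Keywords:* ℓ–stable function, $C^{1,1}$ function, vector optimization, Lagrange multiplier, distortion, concentration of measure

*Classification:* 49K27, 49J52, 90C29, 46B20

## 1. INTRODUCTION

Second-order conditions are easiest to use when one Lagrange multiplier works for many directions at once. In this paper we determine how far this can be achieved for ℓ–stable data.

Let $X$ be a real normed space. Let $Y,Z$ be Banach spaces ordered by closed convex pointed cones $C,K$ with nonempty interiors. For $f\colon X\to Y$ and $g\colon X\to Z$ we consider the problem

$$\min f(x),\qquad\text{subject to } g(x)\in-K, \tag{1}$$

and we write $F=(f,g)$. A feasible point $x_0$ is *locally weakly efficient* if no feasible $x$ near $x_0$ satisfies $f(x)-f(x_0)\in-\operatorname{int}C$. The *second-order Hadamard derivative* $D_2F(x_0;u)$ is the set of all limits

$$\lim_{j\to\infty}\frac{2}{t_j^2}\big(F(x_0+t_ju_j)-F(x_0)-t_jF'(x_0)u\big),\qquad t_j\downarrow0,\quad u_j\to u.$$

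Necessary conditions in terms of $D_2F$ were obtained in finite dimension by Ginchev [7] and by Bednařík and Pastor [5]. Dvorská and Pastor proved the following infinite-dimensional version. Here $C^*,K^*$ are the dual cones, and ℓ–stability is recalled in Section 2.

**Theorem 1.1.** ([6, Theorem 3.5 (ii)]) Suppose that $x_0$ is locally weakly efficient for (1), and that $F$ is continuous near $x_0$ and ℓ–stable at $x_0$. Let $F'(x_0)u$ lie on the boundary of $-(C\times K)$, and let $y\in D_2F(x_0;u)$. Then some nonzero $\lambda\in C^*\times K^*$ satisfies

$$\lambda\circ F'(x_0)=0,\qquad\langle\lambda,y\rangle\ge0 .$$

The dependence of $\lambda$ on $u$ cannot be removed completely, even for smooth data; see Anitescu [1] and Wachsmuth [19]. For finitely many $C^2$ functions, however, it can almost be removed on $\ker F'(x_0)$. By Arutyunov's theorem [2], one multiplier works on a subspace of this kernel whose codimension is bounded in terms of the number of functions. For two functions, Yuan's lemma [20] gives the whole kernel; see [3, 9] for extensions. Since many smooth second-order results survive under ℓ–stability, one may hope for a similar improvement of Theorem 1.1.

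We study this question for finitely many objectives and inequality constraints, at a point of quadratic growth. The growth constant is normalized to $1$, and $\kappa$ is the ℓ–stability constant for the maximum norm. A *common multiplier* for a subspace has to satisfy $\langle\lambda,y\rangle\ge0$ for every $u$ in the subspace and some $y\in D_2F(x_0;u)$. In the counterexamples of Sections 3 and 4 this $y$ is unique. We obtain three results.

- For two functions on a Hilbert space there is a sharp threshold. If $\kappa\le\sqrt2$, a subspace of codimension at most one in the kernel has a common multiplier. If $\kappa>\sqrt2$, there is a problem on $\ell_2$ in which no infinite-dimensional subspace has one (Theorem 3.2).
- Such examples, with some $\kappa$, can be built on a closed infinite-dimensional subspace of a Banach space if and only if the space is not $c_0$–saturated (Theorem 3.3).
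- In an $n$-dimensional Euclidean kernel the guaranteed dimension has order $n/\kappa^2$. If the derivatives are $\kappa$-Lipschitz, it has order $n/\kappa$. Both orders are exact for at least two functions, large $\kappa$ and sufficiently large $n$ (Theorem 4.2).

We are not aware of earlier results on this question for nonsmooth data. Our infinite-dimensional arguments use theorems of Odell and Schlumprecht [12, 13] and of Gowers [8]. The finite-dimensional ones use the methods surrounding Dvoretzky's theorem [17, 18].

## 2. ℓ–STABILITY AND COMMON MULTIPLIERS

We denote by $S_X$ the unit sphere of $X$. For a functional $\xi$ on the target space of $F$, put

$$F^\ell(x;h)(\xi)=\liminf_{t\downarrow0}\frac{\langle\xi,F(x+th)-F(x)\rangle}{t}.$$

Following [4, 6], we call $F$ *ℓ–stable at $0$ with constant $\kappa$* if

$$|F^\ell(x;h)(\xi)-F^\ell(0;h)(\xi)|\le\kappa\|x\|$$

for all $x$ in a neighbourhood of $0$, all $h\in S_X$ and all $\xi$ of norm one.

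From now on $Y\times Z=\mathbb R^m$ with the maximum norm, $C\times K=\mathbb R^m_+$, $x_0=0$ and $F(0)=0$. We use the growth condition

$$\liminf_{x\to0}\frac{2\max_iF_i(x)}{\|x\|^2}\ge1. \tag{2}$$

It makes $0$ locally weakly efficient, whichever components of $F$ are the objectives. Any other positive growth constant is reduced to $1$ by scaling $F$.

Let $\mathcal L_\kappa(X,m)$ be the class of all such $F$ which are continuous near $0$, are ℓ–stable at $0$ with constant $\kappa$, and satisfy (2). Let $\mathcal C_\kappa(X,m)$ be the class of those $F$ satisfying (2) whose components have $\kappa$-Lipschitz Fréchet derivatives near $0$. Clearly $\mathcal C_\kappa(X,m)\subset\mathcal L_\kappa(X,m)$.

**Lemma 2.1.** Let $F$ be continuous near $0$. Then $F$ is ℓ–stable at $0$ with constant $\kappa$ if and only if, for some bounded linear $T$, the mapping $R=F-T$ satisfies

$$\|R(a)-R(b)\|\le\kappa\max\{\|a\|,\|b\|\}\,\|a-b\| \tag{3}$$

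for all $a,b$ near $0$. In this case $T=F'(0)$.

P r o o f. If $F$ is ℓ–stable, then $T=F'(0)$ exists by [14, Theorem 3.1]. The mean value inequality for Dini derivatives [14, Lemma 3.2] gives a point $z$ between $a$ and $b$ with

$$R_i(b)-R_i(a)\le F^\ell(z;b-a)(e_i)-F_i'(0)(b-a)\le\kappa\|z\|\|b-a\|.$$

Exchanging $a$ and $b$, we get (3). Conversely, (3) gives $T=F'(0)$ and $|F^\ell(x;h)(\xi)-\langle\xi,Th\rangle|\le\kappa\|x\|$ for unit $h$ and $\xi$. □

Put $q_t(u)=2R(tu)/t^2$. On any fixed ball and for all small $t>0$, (3) becomes

$$\|q_t(u)-q_t(v)\|\le2\kappa\max\{\|u\|,\|v\|\}\,\|u-v\|. \tag{4}$$

This is essentially [6, Lemma 3.3]. It connects our question with the geometry of Lipschitz functions on spheres. Further, we put

$$N=\ker F'(0),\qquad\Lambda=\Big\{\lambda\in\mathbb R^m_+:\ \sum_i\lambda_i=1,\ \lambda\circ F'(0)=0\Big\}.$$

A subspace consists of directions admitted in Theorem 1.1 exactly when it lies in $N$. For $\lambda\in\Lambda$ and $u\in N$ let

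$$\Phi_\lambda(u)=\limsup_{t\downarrow0}\langle\lambda,q_t(u)\rangle .$$

The function $\Phi_\lambda$ is positively 2-homogeneous and, by (4), Lipschitz on bounded sets.

**Lemma 2.2.** Let $F\in\mathcal L_\kappa(X,m)$ and $u\in N$.

(i) For every cluster point $y$ of $q_t(u)$ as $t\downarrow0$, some vertex $\lambda$ of the polytope $\Lambda$ satisfies $\langle\lambda,y\rangle\ge\|u\|^2$. In particular, $\Lambda\neq\emptyset$.

(ii) For every $\lambda\in\Lambda$ we have $\Phi_\lambda(u)=\max\{\langle\lambda,y\rangle:y\in D_2F(0;u)\}$.

P r o o f. By (4), $q_t(u)$ is bounded for small $t$, so cluster points exist. They belong to $D_2F(0;u)$.

(i) Let $q_{t_j}(u)\to y$ and $w\in X$. By (4),

$$\frac2{t_j^2}F\big(t_ju+\tfrac12t_j^2w\big)=F'(0)w+q_{t_j}\big(u+\tfrac12t_jw\big)\longrightarrow F'(0)w+y.$$

Hence, by (2), the affine space $y+\operatorname{Im}F'(0)$ misses the open convex set $\{z:\max_iz_i<\|u\|^2\}$. A separating functional, after normalization, belongs to $\Lambda$ and satisfies $\langle\lambda,y\rangle\ge\|u\|^2$. The maximum of $\langle\cdot,y\rangle$ over $\Lambda$ is attained at a vertex.

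(ii) If $y=\lim2F(t_ju_j)/t_j^2$ with $u_j\to u$, then $\lambda\circ F'(0)=0$ and (4) give

$$\langle\lambda,y\rangle=\lim\langle\lambda,q_{t_j}(u_j)\rangle=\lim\langle\lambda,q_{t_j}(u)\rangle\le\Phi_\lambda(u).$$

Equality holds for a suitable cluster point of $q_t(u)$. □

**Definition 2.3.** A vector $\lambda\in\Lambda$ is a *common multiplier* for a subspace $E\subset N$ if $\Phi_\lambda\ge0$ on $E$.

A common multiplier for $E$ is also one for the closure of $E$. If $F\in\mathcal L_\kappa(X,m)$ is positively 2-homogeneous, then $F'(0)=0$, $N=X$ and $D_2F(0;u)=\{2F(u)\}$.

The next lemma turns separated subsets of the sphere into optimization problems. Its second part uses the regularization of Lasry and Lions [10].

**Lemma 2.4.** Let $0<\delta\le1$, and let $A,B\subset S_X$ be nonempty sets at distance at least $\delta$. Then there is a positively 2-homogeneous $F\in\mathcal L_{11/\delta}(X,2)$ such that no subspace meeting both $A$ and $B$ has a common multiplier. If $X$ is a Hilbert space, there is also such an $F$ in $\mathcal C_{800/\delta^2}(X,2)$.

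P r o o f. It suffices to arrange the componentwise inequalities

$$2F\le(1,-3)\ \text{ on }A,\qquad2F\le(-3,1)\ \text{ on }B. \tag{5}$$

Indeed, then $\Phi_\lambda(a)+\Phi_\lambda(b)\le-2$ for all $\lambda\in\Lambda$, $a\in A$ and $b\in B$.

Put $\theta_B(u)=\min\{1,-3+8\operatorname{dist}(u,B)/\delta\}$, and define $\theta_A$ in the same way. Let $F(0)=0$ and

$$2F(x)=\|x\|^2\big(\theta_B(x/\|x\|),\ \theta_A(x/\|x\|)\big).$$

Then (5) holds. At each point of $S_X$ one of $\theta_A,\theta_B$ equals $1$, which gives (2). For $\|a\|\ge\|b\|>0$ we have $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$. Therefore

$$2|F_i(a)-F_i(b)|\le3(\|a\|^2-\|b\|^2)+\frac{16\|b\|^2}{\delta\|a\|}\|a-b\|\le\frac{22}\delta\|a\|\|a-b\|,$$

and Lemma 2.1 applies with $T=0$.

Now let $X$ be a Hilbert space and $M=16/\delta^2$. Let $d_A$ be the distance from the cone $\mathbb R_+A$, and put

$$\beta_A(x)=\max\{0,\|x\|^2-Md_A(x)^2\},\qquad b_A(x)=\inf_y\{\beta_A(y)+2M\|x-y\|^2\}.$$

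The function $\|\cdot\|^2-d_A^2$ is a supremum of affine functions, so $\beta_A+M\|\cdot\|^2$ is convex and continuous. Its Moreau envelope

$$e(z)=\inf_y\{\beta_A(y)+M\|y\|^2+M\|z-y\|^2\}$$

has a $2M$-Lipschitz gradient. Since $b_A(x)=e(2x)-2M\|x\|^2$, the gradient of $b_A$ is $12M$-Lipschitz. Also, $b_A$ is positively 2-homogeneous and $0\le b_A\le\beta_A$.

If $a\in A$ and $r=\|a-y\|$, then $\beta_A(y)\ge(1-r)^2-Mr^2$. Hence $b_A(a)\ge\min_r\{(1-r)^2+Mr^2\}\ge1/2$. If $u\in S_X$ and $b_A(u)>0$, then $d_A(u)<\delta/4$, and so $\operatorname{dist}(u,A)<\delta/2$. Thus $b_A$ and the analogous function $b_B$ are never both positive. Consequently

$$2F(x)=\big(\|x\|^2-8b_B(x),\ \|x\|^2-8b_A(x)\big)$$

satisfies (2) and (5). The gradients of $F_1,F_2$ are Lipschitz with constant $1+48M\le800/\delta^2$. □

**Corollary 2.5.** Let $0<\delta\le1$, and let $h\colon S_X\to\mathbb R$ be 1-Lipschitz. There is a positively 2-homogeneous $F\in\mathcal L_{11/\delta}(X,2)$ such that no subspace $E$ with $\dim E\ge2$ and $\sup_{S_E}h-\inf_{S_E}h>2\delta$ has a common multiplier. In a Hilbert space there is also such an $F$ in $\mathcal C_{800/\delta^2}(X,2)$.

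P r o o f. For every such $E$, the set $h(S_E)$ is an interval of length greater than $2\delta$. So $E$ meets both $A=h^{-1}(2\delta\mathbb Z)$ and $B=h^{-1}(\delta+2\delta\mathbb Z)$, and Lemma 2.4 applies. If there is no such $E$, take $F_1=F_2=\|\cdot\|^2/2$. □

## 3. INFINITE DIMENSION

An infinite-dimensional Banach space $X$ is *$c_0$–saturated* if each of its closed infinite-dimensional subspaces contains an isomorphic copy of $c_0$. A function $h\colon S_X\to\mathbb R$ is *oscillation stable* if, for every $\varepsilon>0$, every closed infinite-dimensional subspace contains another one on whose unit sphere $h$ oscillates by less than $\varepsilon$. We will need the following known results.

**Theorem 3.1.**

(a) (Odell and Schlumprecht [12]) For every $\varepsilon>0$ there are sets $A,B\subset S_{\ell_2}$, each meeting every closed infinite-dimensional subspace, such that $|\langle a,b\rangle|\le\varepsilon$ for all $a\in A$, $b\in B$.

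(b) (Gowers [8]) Every Lipschitz function on $S_{c_0}$ is oscillation stable.

(c) (Odell and Schlumprecht [13]) If every Lipschitz function on the unit sphere of an infinite-dimensional Banach space is oscillation stable, then the space is $c_0$–saturated.

**Theorem 3.2.**

(i) Let $X$ be a Hilbert space, $\kappa\le\sqrt2$ and $F\in\mathcal L_\kappa(X,2)$. Then some closed subspace of codimension at most one in $N$ has a common multiplier.

(ii) For every $\kappa>\sqrt2$ there is an even, 2-homogeneous $F\in\mathcal L_\kappa(\ell_2,2)$ for which no infinite-dimensional subspace of $N=\ell_2$ has a common multiplier.

P r o o f. (i) If $\Lambda$ is a single point, this point is a common multiplier for $N$ by Lemma 2.2. Otherwise $\Lambda$ spans $\mathbb R^2$, so $F'(0)=0$ and $N=X$. Write $q_t=(a_t,b_t)$ and $\Phi_s=\Phi_{(s,1-s)}$ for $s\in[0,1]$. Thus $\Phi_1=\limsup a_t$ and $\Phi_0=\limsup b_t$. Consider the open cones

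$$P_s=\{\Phi_s<0\}\cap\{\Phi_0<0\},\qquad Q_s=\{\Phi_s<0\}\cap\{\Phi_1<0\}.$$

We first show that

$$\{\Phi_s<0\}=P_s\cup Q_s. \tag{6}$$

Let $\Phi_s(u)<-\eta<0$. For all small $t$, the smaller of $a_t(u),b_t(u)$ is below $-\eta$, and the larger is positive by (2). By continuity in $t$, the same component is the smaller one for all small $t$. This proves (6).

If $x\in P_s$ is a unit vector, then (2) gives $\liminf a_t(x)\ge1$. Hence $s<1$ and $(1-s)\Phi_0(x)\le\Phi_s(x)-s<-s$. A unit vector $y\in Q_s$ is treated symmetrically and forces $s>0$. So

$$\Phi_0(x)<-\frac s{1-s},\qquad\Phi_1(y)<-\frac{1-s}s. \tag{7}$$

Since $\Phi_s(u)$ is continuous in $s$, the sets $I=\{s:P_s\ne\emptyset\}$ and $J=\{s:Q_s\neq\emptyset\}$ are open in $[0,1]$. We have seen that $1\notin I$ and $0\notin J$. If some $s$ lies in neither set, then $(s,1-s)$ is a common multiplier for $X$ by (6). Otherwise connectedness gives an $s\in I\cap J\subset(0,1)$, which we fix. We claim that

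$$\langle x,y\rangle<0\qquad\text{for all }x\in P_s,\ y\in Q_s. \tag{8}$$

To prove this we need the estimate

$$\|q_t(v)-q_t(w)\|\le2\kappa\sin\alpha \tag{9}$$

for small $t$ and all unit vectors $v,w$ making an angle $\alpha\in(0,\pi/2)$. Identify their span with $\mathbb C$ so that $v=1$ and $w=e^{i\alpha}$. The smooth curve $\zeta(\tau)=(1-\tau+\tau e^{2i\alpha})^{1/2}$, $0\le\tau\le1$, joins $v$ to $w$ in the unit disc. By (4), the derivative of each component of $q_t\circ\zeta$ is bounded almost everywhere by

$$2\kappa|\zeta||\zeta'|=\kappa|e^{2i\alpha}-1|=2\kappa\sin\alpha.$$

Integration gives (9).

Suppose that (8) fails for unit vectors $x,y$. For small $t$, the function $a_t-b_t$ is positive at $x$ and negative at $y$. It therefore vanishes at an interior point $z_t$ of the shorter arc from $x$ to $y$. This point divides the arc into angles $\alpha_t,\beta_t$ with $\alpha_t+\beta_t\le\pi/2$, so $\sin\alpha_t+\sin\beta_t\le\sqrt2$. By (9),

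$$b_t(z_t)+a_t(z_t)\le b_t(x)+a_t(y)+2\sqrt2\,\kappa.$$

The two terms on the left are equal, so by (2) their sum has lower limit at least $2$. Using (7), we obtain

$$2<-\frac s{1-s}-\frac{1-s}s+2\sqrt2\,\kappa\le-2+4,$$

a contradiction. Thus (8) holds.

Inequality (8) extends to the convex hulls of $P_s$ and $Q_s$. These are therefore disjoint nonempty open convex cones, and some continuous linear functional is positive on one and negative on the other. By (6), $\Phi_s\ge0$ on its kernel.

(ii) Let $\alpha=\arcsin(1/\kappa)<\pi/4$, and choose $\omega\in(2\alpha,\pi/2)$. Take $A,B$ from Theorem 3.1 (a) with $\varepsilon=\cos\omega$. We may assume that $A=-A$ and $B=-B$. Let $\rho_A,\rho_B$ be the angular distances from these sets on $S_{\ell_2}$, so that $\rho_A+\rho_B\ge\omega$. Put

$$\psi_1=\alpha-(\omega-2\rho_B)_+,\qquad\psi_2=\alpha-(\omega-2\rho_A)_+,$$

$$F_i(x)=\frac\kappa2\|x\|^2\sin\psi_i\Big(\frac x{\|x\|}\Big),\qquad F_i(0)=0. \tag{10}$$

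At each point of the sphere one of $\psi_1,\psi_2$ equals $\alpha$, so (2) holds.

Parametrize a segment avoiding $0$ as $x(\tau)=r(\tau)u(\tau)$, where $r>0$ and $\|u\|=1$. Then $\|x'\|^2=r'^2+r^2\|u'\|^2$. The function $\psi=\psi_i\circ u$ is Lipschitz, with $|\psi'|\le2\|u'\|$ almost everywhere. By the Cauchy–Schwarz inequality,

$$|(F_i\circ x)'|=\kappa r\,\big|r'\sin\psi+\tfrac12r\psi'\cos\psi\big|\le\kappa\|x\|\|x'\|.$$

This gives (3) with $T=0$, and segments through $0$ follow by continuity. Hence $F\in\mathcal L_\kappa(\ell_2,2)$.

Finally, let $\sigma=\kappa\sin(\omega-\alpha)$. Then $\sigma>1$, and $2F=(1,-\sigma)$ on $A$, while $2F=(-\sigma,1)$ on $B$. Every closed infinite-dimensional subspace contains some $a\in A$ and $b\in B$, and

$$\Phi_\lambda(a)+\Phi_\lambda(b)=1-\sigma<0\qquad\text{for all }\lambda\in\Lambda.\qquad\square$$

Without a bound on $\kappa$, the answer depends on the linear structure of the space.

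**Theorem 3.3.** For an infinite-dimensional Banach space $X$ the following statements are equivalent.

(i) $X$ is $c_0$–saturated.

(ii) For every closed infinite-dimensional subspace $X_0\subset X$, all $m,\kappa$ and every $F\in\mathcal L_\kappa(X_0,m)$, some infinite-dimensional subspace has a common multiplier.

(iii) Statement (ii) holds for $m=2$.

P r o o f. Assume (i), and let $F$ be as in (ii). The kernel $N$ is closed and infinite-dimensional, so there is a bounded linear $U\colon c_0\to N$ with $\|Uv\|\ge\|v\|$. Consider the finitely many functions $\Phi_\lambda\circ U$, where $\lambda$ runs through the vertices of $\Lambda$. They are Lipschitz on $S_{c_0}$, and their maximum is at least $1$ there by Lemma 2.2. Applying Theorem 3.1 (b) to them in turn, we find an infinite-dimensional $E\subset c_0$ on whose sphere each of them oscillates by less than $1/2$. One of them is then at least $1/2$ on $S_E$. The corresponding vertex is a common multiplier for $U(E)$.

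Clearly (ii) implies (iii).

Suppose that (i) fails. Theorem 3.1 (c) gives a 1-Lipschitz $h\colon S_X\to\mathbb R$, a number $\delta\in(0,1]$ and a closed infinite-dimensional subspace $X_0$ with the following property: $h$ oscillates by more than $2\delta$ on the sphere of every closed infinite-dimensional subspace of $X_0$. Corollary 2.5, applied in $X_0$, shows that (iii) fails. □

## 4. FINITE DIMENSION

We will use a covering form of Milman's theorem, with the dependence on $\delta$ due to Gordon and Schechtman; see [17, 18]. We include a proof by the method of [17]. It uses Dudley's entropy bound and the Gaussian concentration inequality

$$\mathsf P\{h(G)-\mathsf Eh(G)\ge r\}\le e^{-r^2/2},\qquad r\ge0,$$

valid for a 1-Lipschitz function $h$ and a standard Gaussian vector $G$; see [11]. We also recall that $\mathsf E\|G\|\ge\sqrt{n/2}$ in dimension $n$.

**Lemma 4.1.** There is an absolute constant $c_1>0$ with the following property. Let the unit sphere of an $n$-dimensional Euclidean space $H$ be covered by $M$ closed sets. Let $0<\delta\le1$, and let $k$ be a positive integer with $k+\log M\le c_1\delta^2n$. Then there are a member $A$ of the cover and a $k$-dimensional subspace $E$ such that $\operatorname{dist}(u,A)\le\delta$ for all $u\in S_E$.

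P r o o f. Choose $A$ of normalized measure at least $1/M$, and let $d$ be the distance from $\mathbb R_+A$. Since $\mathsf P\{d(G)=0\}\ge1/M$, concentration applied to $-d$ gives $\mathsf Ed(G)\le\sqrt{2\log M}$. The function $h=d-\frac\delta2\|\cdot\|$ is 2-Lipschitz.

Let $W\colon\mathbb R^k\to H$ have independent standard Gaussian entries. For unit vectors $a,b\in\mathbb R^k$, the vectors $U=W(a+b)/2$ and $V=W(a-b)/2$ are independent, and $V$ is distributed as $\frac12\|a-b\|G$. Given $U$, the difference $h(Wa)-h(Wb)=h(U+V)-h(U-V)$ is an odd 4-Lipschitz function of $V$. Thus

$$\mathsf P\{|h(Wa)-h(Wb)|>r\}\le2\exp\big(-r^2/(8\|a-b\|^2)\big).$$

By Dudley's bound, with an absolute constant $c_2$,

$$\mathsf E\max_{\|a\|=1}h(Wa)\le\mathsf Eh(G)+c_2\sqrt k\le\sqrt{2\log M}+c_2\sqrt k-\frac\delta2\sqrt{n/2}.$$

The right-hand side is negative if $c_1$ is small enough. Hence some $W$ satisfies $d(Wa)<\frac\delta2\|Wa\|$ for all $a\ne0$. This $W$ is injective, and its range is the required subspace. □

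**Theorem 4.2.** There are absolute constants $c,\Gamma>0$ such that the following statements hold.

(i) Let $X$ be a Hilbert space, $\kappa\ge1$ and $F\in\mathcal L_\kappa(X,m)$. Let $\Lambda$ have $p$ vertices, and let $H\subset N$ be a subspace of finite dimension

$$n\ge\Gamma\kappa^2\log(2p). \tag{11}$$

Then a subspace of $H$ of dimension at least $cn/\kappa^2$ has a common multiplier. If $F\in\mathcal C_\kappa(X,m)$, the dimension can be taken at least $cn/\kappa$.

(ii) Let $\kappa\ge\Gamma$, $n\ge\kappa^2\log\kappa$ and $m\geq2$. There is an $F\in\mathcal L_\kappa(\ell_2^n,m)$ with $F'(0)=0$ for which no subspace of dimension greater than $\Gamma n/\kappa^2$ has a common multiplier. There is also an $F\in\mathcal C_\kappa(\ell_2^n,m)$ with $F'(0)=0$ for which no subspace of dimension greater than $\Gamma n/\kappa$ has one.

(iii) Let $\kappa\ge\Gamma$ and $n\ge\kappa^2\log\kappa$. There are an $m$ with $\kappa^2\log(2m)\le\Gamma n$ and an $F\in\mathcal C_\kappa(\ell_2^n,m)$ with $F'(0)=0$ for which no nonzero subspace has a common multiplier.

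Note that $p\le2^m$ in general, and $p=m$ when $F'(0)=0$. Thus (iii) shows that (11) also has the right order.

P r o o f. (i) By (4) and the Arzelà–Ascoli theorem, $q_t$ converges locally uniformly on $H$ to a mapping $q$ along some sequence $t\downarrow0$. Let $\lambda^1,\dots,\lambda^p$ be the vertices of $\Lambda$, and put $\phi_j=\langle\lambda^j,q\rangle$. By Lemma 2.2 and the definition of $\Phi_\lambda$,

$$\max_j\phi_j(u)\ge\|u\|^2,\qquad\Phi_\lambda(u)\ge\langle\lambda,q(u)\rangle\qquad(u\in H,\ \lambda\in\Lambda). \tag{12}$$

The sets $\{u\in S_H:\phi_j(u)\ge1\}$ cover $S_H$, and each $\phi_j$ is $2\kappa$-Lipschitz on $S_H$. Put

$$\delta=\frac1{4\kappa},\qquad k=\Big\lfloor\frac{c_1n}{32\kappa^2}\Big\rfloor.$$

If $\Gamma$ is large, (11) gives $k\ge1$ and $k+\log p\le c_1\delta^2n$. By Lemma 4.1, some $\phi_j$ is at least $1/2$ on the sphere of a $k$-dimensional subspace. This proves the first assertion.

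Now let $F\in\mathcal C_\kappa(X,m)$. We will find, for each point of $S_H$, a multiplier that works on a ball of radius of order $\kappa^{-1/2}$ around it. This is a local convexity effect in the spirit of Polyak [16].

On any fixed ball of $H$ and for small $t$, the components of $q_t$ have $2\kappa$-Lipschitz gradients which vanish at $0$. Applying the Arzelà–Ascoli theorem to the gradients, we see that the same is true of $q$ on $H$. Put $L=4\kappa$ and $h_j=\phi_j-\|\cdot\|^2$. Then $\max_jh_j\ge0$ on $H$, the gradients $\nabla h_j$ are $L$-Lipschitz, and $\|\nabla h_j\|\le L$ on $S_H$. For a probability vector $\mu\in\mathbb R^p$ write $h_\mu=\sum_j\mu_jh_j$.

Fix $x\in S_H$. For every $z\in H$,

$$\max_\mu\Big\{h_\mu(x)+\langle\nabla h_\mu(x),z\rangle+\frac L2\|z\|^2\Big\}\ge\max_jh_j(x+z)\ge0.$$

The expression in braces is convex in $z$ and affine in $\mu$. By the minimax theorem, one $\mu$ makes it nonnegative for all $z$. Minimizing over $z$, we get

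$$h_\mu(x)-\frac1{2L}\|\nabla h_\mu(x)\|^2\ge0.$$

Next we reduce the number of multipliers by Maurey's empirical method [15]. Let $s=\lceil2L\rceil\le9\kappa$, and let $\nu$ be the empirical distribution of $s$ independent indices with law $\mu$. Then

$$\mathsf Eh_\nu(x)=h_\mu(x),\qquad\mathsf E\|\nabla h_\nu(x)\|^2\le\|\nabla h_\mu(x)\|^2+\frac{L^2}s.$$

So some value of $\nu$ satisfies

$$h_\nu(x)-\frac1{2L}\|\nabla h_\nu(x)\|^2\ge-\frac14. \tag{13}$$

There are at most $p^s$ empirical distributions, and the corresponding closed sets $A_\nu=\{x\in S_H:\text{(13) holds}\}$ cover $S_H$. Put $\delta=1/(2\sqrt L)$. For $x\in A_\nu$ and $\|z\|\le\delta$ we have

$$\begin{aligned}h_\nu(x+z)&\ge h_\nu(x)-\|\nabla h_\nu(x)\|\|z\|-\frac L2\|z\|^2\\&\ge h_\nu(x)-\frac1{2L}\|\nabla h_\nu(x)\|^2-L\|z\|^2\ge-\frac12.\end{aligned}$$

Let $k=\lfloor c_1n/(32\kappa)\rfloor$. If $\Gamma$ is large, (11) gives $k\ge1$ and $k+s\log p\le c_1\delta^2n$. Lemma 4.1 yields a $\nu$ and a $k$-dimensional subspace $E$ with $h_\nu\ge-1/2$ on $S_E$. By (12), the multiplier $\lambda=\sum_j\nu_j\lambda^j$ satisfies $\Phi_\lambda\ge1/2$ on $S_E$.

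(ii) We use a variant of Figiel's example [18, Claim 3.2]. The function $h(u)=\max_i|u_i|$ is 1-Lipschitz on $\ell_2^n$. Let $E$ be a subspace of dimension $k\ge16\log(2n)$, and let $P$ be the orthogonal projection onto $E$. Since $\sum_i\|Pe_i\|^2=k$,

$$a:=\max_{S_E}h=\max_i\|Pe_i\|\ge\sqrt{k/n}.$$

The coordinates of a standard Gaussian vector $G$ in $E$ have variances at most $a^2$. Therefore

$$\sqrt{k/2}\,\min_{S_E}h\le\mathsf Eh(G)\le a\sqrt{2\log(2n)},$$

and so $\min_{S_E}h\le a/2$. It follows that $h$ oscillates on $S_E$ by more than $2\delta$ whenever

$$\dim E>16\max\{\log(2n),\ \delta^2n\}.$$

We may assume that $\kappa\ge800$. Then $n\ge\kappa^2\log\kappa$ implies

$$\log(2n)=\log2+2\log\kappa+\log(n/\kappa^2)\le4n/\kappa^2. \tag{14}$$

For $m=2$ it remains to apply Corollary 2.5, first with $\delta=11/\kappa$ and then with $\delta=\sqrt{800/\kappa}$. For larger $m$ we repeat one component.

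(iii) Again let $\kappa\ge800$, and put $r=\lfloor\kappa^2/49\rfloor$, so that $\kappa^2/98\le r\le n$. Split $\ell_2^n$ into $r$ nonzero orthogonal subspaces of dimensions at most $\lceil n/r\rceil$. In the unit sphere of each, choose a 1-net with at most $3^{\lceil n/r\rceil}$ points. Let $v_1,\dots,v_m$ be all these points. By (14), $\kappa^2\log(2m)\le\Gamma n$ if $\Gamma$ is large.

A unit vector $u$ has a projection of norm at least $r^{-1/2}$ onto one of the subspaces. Hence $\max_i\langle v_i,u\rangle\ge1/(2\sqrt r)$. Consequently the mapping given by

$$2F_i(x)=-\|x\|^2+4\sqrt r\,\|x\|\langle v_i,x\rangle$$

satisfies (2). The function $\|x\|\langle v_i,x\rangle$ is $C^1$, and its Hessian has norm at most $3$ away from $0$. So $\nabla F_i$ is Lipschitz with constant $1+6\sqrt r\le\kappa$. Finally, $\Phi_\lambda(u)+\Phi_\lambda(-u)=-2\|u\|^2$ for all $\lambda\in\Lambda$ and all $u$. □

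**Corollary 4.3.** Let $X$ be an infinite-dimensional normed space and $F\in\mathcal L_\kappa(X,m)$. Then one vertex of $\Lambda$ is a common multiplier for subspaces of arbitrarily large finite dimension.

P r o o f. By Dvoretzky's theorem [18], for every $n$ the space $N$ contains an $n$-dimensional subspace $H$ with a Euclidean norm satisfying $|u|\le\|u\|\le2|u|$. Define $\phi_j$ on $H$ as above. On the Euclidean unit sphere these functions are $8\kappa$-Lipschitz and their maximum is at least $1$. Lemma 4.1 with $\delta=\min\{1,1/(16\kappa)\}$ shows that some vertex is a common multiplier for a subspace whose dimension tends to infinity with $n$. One vertex occurs for infinitely many $n$. □

## 5. COMPARISON OF THEOREMS

**Remark 5.1.** In our setting, on an infinite-dimensional space, one multiplier can always be used on subspaces of arbitrarily large finite dimension (Corollary 4.3), but not always on an infinite-dimensional one (Theorem 3.2). The $C^{1,1}$ property does not prevent the latter failure: Theorem 3.1 (a) with $\varepsilon=1/2$ and Lemma 2.4 with $\delta=1$ give an example in $\mathcal C_{800}(\ell_2,2)$. Thus the finite-codimension theorem of [2] does not extend to $D_2F$ for $C^{1,1}$ data. We have not determined the exact threshold for the classes $\mathcal C_\kappa$, or for $m>2$.

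**Remark 5.2.** In [4, 5, 7], ℓ–stability takes the place of the $C^{1,1}$ property without weakening the conclusions. Theorem 4.2 exhibits a conclusion for which this replacement costs a factor of order $\kappa$.

**Remark 5.3.** Theorem 4.2 (i) also gives a necessary condition without (2). Let $X$ be a Hilbert space, let $F$ be continuous near $0$ and ℓ–stable at $0$ with constant $\kappa$, and let $0$ be locally weakly efficient. Then $\max_iF_i\ge0$ near $0$. For $\varepsilon>0$, the mapping with components $F_i/\varepsilon+\|\cdot\|^2/2$ belongs to $\mathcal L_{1+\kappa/\varepsilon}(X,m)$ and has the same $N$ and $\Lambda$. Hence, for large $n$, every $n$-dimensional subspace of $N$ contains a subspace of dimension at least $cn/(1+\kappa/\varepsilon)^2$ on which one multiplier satisfies $\Phi_\lambda(u)\ge-\varepsilon\|u\|^2$.

**Remark 5.4.** A constraint qualification does not remove the counterexamples. For any of them, consider the problem of minimizing $s$ subject to $F_i(x)-s\le0$, $i=1,\dots,m$. It satisfies the Mangasarian–Fromovitz condition. Its multipliers are proportional to $(1,\lambda)$ with $\lambda\in\Lambda$, its kernel is $\{0\}\times X$, and its Lagrangian is again $\langle\lambda,F(x)\rangle$.

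We close with two examples. The first shows that the loss of one dimension in Theorem 3.2 (i) is necessary. The second explains the form of Definition 2.3.

**Example 5.5.** Let $X$ be a Hilbert space, $e\in S_X$ and $\kappa>1$. Use (10) with $A=\{e\}$, $B=\{-e\}$, $\alpha=\arcsin(1/\kappa)$ and $\omega=\alpha+\pi/2$. Since $\rho_A+\rho_B=\pi\ge\omega$, the same verification gives $F\in\mathcal L_\kappa(X,2)$. Now $2F(e)=(1,-\kappa)$ and $2F(-e)=(-\kappa,1)$, so $N=X$ has no common multiplier.

**Example 5.6.** On $X=\mathbb R$ put $w(x)=\sin\log|x|$, $F(0)=0$ and

$$2F(x)=x^2\big(1-4w_+(x)^2,\ 1-4w_-(x)^2\big),$$

where $w_\pm$ are the positive and negative parts of $w$. This mapping is $C^{1,1}$ and satisfies (2). The set $D_2F(0;1)$ contains both $(1,-3)$ and $(-3,1)$. Hence no multiplier satisfies $\langle\lambda,y\rangle\ge0$ for every $y\in D_2F(0;u)$, even in the single direction $u=1$.

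If, on the other hand, $q_t(u)$ converges for each $u\in N$, the proof of Lemma 2.2 (ii) shows that $\langle\lambda,\cdot\rangle$ is constant on $D_2F(0;u)$. All our positive results then hold for every $y\in D_2F(0;u)$.
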